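# Gaussian Nonlinear Shrinkage Is Conservative for M-Estimators of Scatter in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal nonlinear corrections of sample eigenvalues are derived for Wishart matrices. They are in general not optimal for heavy-tailed data, or when an M-estimator replaces the sample covariance matrix. We prove that the mismatch has a sign: up to a small error, the correction reduces the loss by at least as much as Gaussian theory predicts from the observed eigenvalues. Under the scale-free Stein loss, this holds for every affine equivariant estimator, every compound Gaussian distribution, every scatter matrix and all sample sizes $n>p$, once the dimension $p$ exceeds an absolute constant. One explicit rule therefore improves all these estimators. If $p/n$ stays away from one, the same rule asymptotically attains the Gaussian oracle, and no eigenvalue rule has an asymptotically better guarantee. For monotone M-estimators with a unique solution, the improvement extends to all elliptical distributions when $n\le p^{14/13}$. For the squared Frobenius error we prove a corresponding Pythagorean inequality, asymptotically as $p/n$ tends to a limit in $(0,1)$ and for bounded condition numbers.

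**Index Terms**—M-estimators, nonlinear shrinkage, Stein's loss, elliptically symmetric distributions, least favorable model.

## I. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be centered observations, with $n>p$. An M-estimator of scatter [2] with weight function $u$ solves
$$\hat\Sigma=\frac1n\sum_{i=1}^n u(\mathbf x_i^\top\hat\Sigma^{-1}\mathbf x_i)\,\mathbf x_i\mathbf x_i^\top. \tag{1}$$
The choice $u\equiv1$ gives the sample covariance matrix (SCM). When $p$ is comparable to $n$, the eigenvalues of $\hat\Sigma$ are too dispersed.

Ollila, Palomar and Pascal [1] sought an automatic correction of these eigenvalues that works for any weight function and an unspecified elliptical distribution. They shrink linearly towards the grand mean. Since (1) is implicit, they tune the shrinkage for a one-step proxy and assess the actual estimator by simulation.

For the Gaussian SCM, the asymptotically optimal correction is nonlinear and can be computed from the sample eigenvalues [3]–[6]. For other weights and distributions the limiting spectrum changes [7], and so does the optimal correction [8]. It is then unclear whether the Gaussian formula helps at all. It moves each eigenvalue towards its neighbors, and so can move it away from the grand mean.

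We show that the Gaussian formula is conservative in high dimensions.

1. For compound Gaussian data and any affine equivariant estimator, the expected reduction of Stein's loss is at least the expected Gaussian prediction, up to a lower-order term. The reduction is positive for all $n>p\ge p_0$, with no condition on the moments or the scatter matrix (Theorem 1).
2. If $p/n\le1-\epsilon$, this bound is asymptotically the best possible. Among the models that produce a given law of the estimated shape, a Gaussian SCM model is least favorable (Theorem 2 and Corollary 1).
3. For monotone M-estimators with a unique solution, the improvement holds under every elliptical distribution if $p_0\le p<n\le p^{14/13}$ (Theorem 3).
4. An analogous inequality holds for the Frobenius loss of [1], in the proportional limit and for bounded condition numbers (Theorem 4).

Finite-sample improvements of the Gaussian SCM go back to [9], [10], and many rest on the Stein–Haff identity [3], [11]. Kubokawa and Srivastava [12] showed that such improvements persist when the whole data matrix is elliptical. That model has one radius common to all observations, and it excludes independent heavy-tailed samples.

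On the robust side, linear shrinkage is analyzed in [13]. Nonlinear shrinkage is combined with Tyler's iteration in [14], which proves convergence of the algorithm. In [15] it is applied to Tyler's estimator under a bounded population spectrum, using the Wishart-like limiting spectrum of that estimator [16]. Our results allow the estimator to be far from a Wishart matrix with the true covariance.

Several tools are borrowed. Smoothing Stein's formula with a Cauchy-type kernel follows [6]. Integration by parts over rotations is used as in [17], and the two-resolvent bound for eigenvector overlaps follows an idea of [18]. The main new steps are the sign inequalities in Lemma 3 and in (24).

Section II defines the estimator and states the main results. Section III treats general elliptical samples and the Frobenius loss. Section IV discusses particular weights, and Section V concludes. The proofs of the theorems and lemmas are in the Appendix.

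## II. Nonlinear shrinkage M-estimators of scatter

Write $c=p/n$ and let $X$ be the data matrix with rows $\mathbf x_i^\top$. In this section
$$X=DZ\Sigma^{1/2}, \tag{2}$$
where $\Sigma\succ0$, the matrix $Z$ has i.i.d. $\mathcal N(0,1)$ entries, and $D$ is any random invertible $n\times n$ matrix independent of $Z$. A diagonal $D$ gives the compound Gaussian distributions, including the multivariate $t$ (MVT), $K$ and contaminated normal laws. A general $D$ adds serial correlation.

We call an almost surely positive definite estimator *affine equivariant* if $\hat\Sigma(XM)\propto M^\top\hat\Sigma(X)M$ for all invertible $M$. Since M-estimators target $\Sigma$ only up to scale, we use Stein's loss per dimension, minimized over the scale:
$$L(\Phi,\Sigma)=\log\frac{\operatorname{tr}(\Sigma^{-1}\Phi)}p-\frac1p\log\det(\Sigma^{-1}\Phi).$$

### A. The shrinkage rule

Let $\hat\Sigma=\sum_jl_j\mathbf q_j\mathbf q_j^\top$ be the eigendecomposition. Put $h=p^{-1/12}$ and $c_h=\min(c,1-h)$. For $s\in\mathbb R$ and $z=e^{s+ih}$, define
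$$\rho_j(s)=\frac z{z-l_j},\qquad m(s)=\frac1p\sum_j\rho_j(s),\qquad \kappa_j(s)=-\operatorname{Im}\rho_j(s)=\frac{\sin h}{2\{\cosh(s-\log l_j)-\cos h\}}. \tag{3}$$
We write $\langle f\rangle=(\pi-h)^{-1}\int_{\mathbb R}f(s)\,ds$, so that $\langle\kappa_j\rangle=1$. The shrinkage estimator is
$$\hat\Sigma_{\rm NL}=\sum_jd_jl_j\mathbf q_j\mathbf q_j^\top,\qquad d_j=\langle\kappa_jF\rangle, \tag{4}$$
where
$$F=\frac1{\max(\hat y,h^2/4)},\qquad \hat y=1-c_h+2c_h\operatorname{Re}m .$$
This is Stein's Gaussian formula, smoothed on the logarithmic scale. It uses only $\hat\Sigma$ and $n$.

Define the *actual gain* and the *predicted gain* by
$$\mathcal G=L(\hat\Sigma,\Sigma)-L(\hat\Sigma_{\rm NL},\Sigma),\qquad \hat g=\frac1p\sum_j\log d_j .$$
Both are bounded random variables, and $\hat g$ is observable. Finally, let
$$g(c)=-\int_0^1\log(1-c+2ct)\,dt=\sum_{k\ge1}\frac{c^{2k}}{2k(2k+1)}\ \ge\ \frac{c^2}6 .$$

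**Theorem 1.** *There are absolute constants $C$ and $p_0$ such that, for all $n>p\ge p_0$, every model (2) and every affine equivariant estimator,*
$$\mathbb E[\mathcal G]\ \ge\ \mathbb E[\hat g]-Cc^2p^{-1/12}, \tag{5}$$
$$\mathbb E[\hat g]\ \ge\ g(c)-Cc^2p^{-1/12}\log p. \tag{6}$$
*In particular $\mathbb E[\mathcal G]>0$, so $\hat\Sigma_{\rm NL}$ has strictly smaller risk than $\hat\Sigma$ whenever the risk of $\hat\Sigma$ is finite.*

*Proof.* See Appendices B–D. ∎

The constant $g(c)$ is the large-$p$ limit of $p^{-1}\sum_j\log\{n/(n+p+1-2j)\}$. This is the gain of the minimax estimator of James and Stein [9] over the Gaussian SCM, under the ordinary Stein loss.

### B. The least favorable model

The proofs start from a consequence of the classical polar decomposition of a Gaussian matrix.

**Lemma 1.** *Under (2), every affine equivariant estimator satisfies*
$$\hat\Sigma\propto\Sigma^{1/2}G^\top TG\,\Sigma^{1/2}.$$
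*Here $T\succ0$ has trace $p$, and the $p\times p$ matrix $G$ is independent of $T$, with density proportional to $|\det G|^{n-p}e^{-n\operatorname{tr}(GG^\top)/2}$.*

*Moreover, up to scale, $\hat\Sigma$ has the law of the SCM of $n$ Gaussian vectors with the common random covariance $\Sigma'=\Sigma^{1/2}\tilde T\Sigma^{1/2}$, where $\tilde T$ is a uniformly rotated copy of $T$.*

*Proof.* See Appendix A. ∎

The weight function and the distribution thus enter only through $T$. The Gaussian formula in effect estimates $\Sigma'$, and Theorem 1 says that its gain is no smaller when measured against $\Sigma$.

Let $\mathcal G^*\ge\mathcal G$ be the gain of the oracle that knows $\Sigma$, keeps the eigenvectors of $\hat\Sigma$, and chooses the best eigenvalues for each sample.

**Theorem 2.** *Let $c\le1-\epsilon$ and $p\ge p_0(\epsilon)$. For the SCM of i.i.d. Gaussian data with any covariance $\Sigma\succ0$,*
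$$\mathbb E[\mathcal G^*]\le\mathbb E[\hat g]+C_\epsilon\,p^{-1/36}\log p .$$
*Hence, by (5), the risk of (4) is within $O_\epsilon(p^{-1/36}\log p)$ of the oracle risk.*

*Proof.* See Appendix E. ∎

By an *experiment* we mean an affine equivariant estimator together with a model (2), where $\Sigma$ may be random and independent of $(D,Z)$. Let $\hat V=p\hat\Sigma/\operatorname{tr}\hat\Sigma$ denote the estimated shape.

**Corollary 1.** *Let $c\le1-\epsilon$ and $p\ge p_0(\epsilon)$, and fix a law of $\hat V$ that arises in some experiment. In every experiment with this law, the expected gain of (4) is at least $\mathbb E[\hat g]-Cp^{-1/12}$. In one of them, which uses the Gaussian SCM, no choice of eigenvalues has expected gain above $\mathbb E[\hat g]+C_\epsilon p^{-1/36}\log p$.*

*Proof.* The quantity $\hat g$ depends only on $\hat V$. Apply Theorem 1 conditionally on $\Sigma$, and Theorem 2 conditionally on the matrix $\Sigma'$ of Lemma 1. ∎

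## III. Shrinkage for elliptical samples

Now let
$$\mathbf x_i=r_i\Sigma^{1/2}\mathbf z_i/\|\mathbf z_i\|, \tag{7}$$
where $\mathbf z_i^\top$ are the rows of $Z$ and the radii $r_i>0$ are arbitrary and independent of $Z$.

Some restriction on the estimator is necessary here. If the radii are equal and $n\ge p(p+1)/2$, the ellipsoid through the data recovers the shape exactly, and nothing improves on it.

We call the M-estimator (1) *monotone* if:

- $u$ is continuous, positive and non-increasing;
- $tu(t)$ is non-decreasing;
- (1) has a unique positive definite solution for every sample in general position.

**Theorem 3.** *Let $p_0\le p<n\le p^2$. For every monotone M-estimator and every model (7), inequalities (5) and (6) hold after $Cp^{-1/6}\log^2p$ is subtracted from their right sides. In particular, for a large enough absolute constant $p_0$, we have $\mathbb E[\mathcal G]>0$ whenever $n\le p^{14/13}$.*

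*Proof.* See Appendix F. ∎

Next consider the squared Frobenius error for the shape $V=p\Sigma/\operatorname{tr}\Sigma$. Let $l_j$ now be the eigenvalues of $\hat V$, and use (3) with a fixed bandwidth $h\in(0,1)$. The smoothed Ledoit–Péché formula [4] is
$$\hat V_{\rm LP}=\sum_j\frac{l_j}{|1-c+c\,m(\log l_j)|^2}\,\mathbf q_j\mathbf q_j^\top. \tag{8}$$
Let $\hat\gamma=\operatorname{tr}(\hat V^2)/p$ be the sphericity of $\hat V$.

**Theorem 4.** *Consider affine equivariant estimators under (2), or monotone M-estimators under (7). Suppose that $p\to\infty$, $p/n\to c_\infty\in(0,1)$ and $\operatorname{cond}(\Sigma)\le K_0$. There is $C=C(c_\infty,K_0)$ such that, for each fixed $h\in(0,1)$, the following holds with probability tending to one. Either $\operatorname{cond}(\hat\Sigma)>K_0$, or*
$$\|\hat V-V\|_{\rm F}^2\ \ge\ \|\hat V_{\rm LP}-V\|_{\rm F}^2+\|\hat V-\hat V_{\rm LP}\|_{\rm F}^2-Ch^{1/3}p$$
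*and*
$$\|\hat V-\hat V_{\rm LP}\|_{\rm F}^2\ \ge\ p\Big(\frac{c^2}{\hat\gamma-1}-Ch^{1/3}\Big).$$

*Proof.* See Appendix G. ∎

If $\operatorname{cond}(\hat\Sigma)\le K_0$, then $\hat\gamma\le K_0$. For small $h$ the reduction of the squared error is then of order $p$.

## IV. Important special cases

### A. The SCM

Theorem 1 applies to the SCM of any compound Gaussian sample, even one with infinite variance. It also covers the serial correlation allowed by (2). The rule uses the nominal sample size $n$ in both cases and needs no estimate of the kurtosis.

### B. Huber's and MVT weights

With $\sup_t tu(t)>p$, these weights give monotone M-estimators [2], [19], so Theorems 1, 3 and 4 apply. Theorem 1 also allows the threshold or the degrees of freedom to be any affine invariant function of the data. It allows an unknown location if the scatter estimator is translation invariant.

### C. Tyler's weight

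Tyler's estimator [20] ignores the radii. Theorem 1 therefore holds for it under every elliptical distribution, for all $n>p\ge p_0$.

If $p/n\to c_\infty\in(0,1)$, then [16, Thm. 2.3] shows that the difference between this estimator, suitably scaled, and the SCM of standard Gaussian data tends to zero in spectral norm. Hence $\operatorname{cond}(T)\to1$ in probability. Since $|L(\Phi,\Sigma)-L(\Phi,\Sigma')|\le\log\operatorname{cond}(T)$ for all $\Phi$, Lemma 1 and Theorem 2 give $\mathcal G^*-\mathcal G\to0$ in probability, for any sequence of scatter matrices.

## V. Conclusions and perspectives

Under the conditions of Theorems 1, 3 and 4, the Gaussian nonlinear correction can be applied to an M-estimator without adjusting for the weight function or the distribution. Its predicted gain is then a lower bound for its actual gain, up to the stated errors. The optimality in Corollary 1 is a worst-case property: a rule that knows the law of $T$ may gain more.

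We have not optimized the exponents, and the value of $p_0$ implied by the proof is far too large to be a practical guide. Open problems include a practical $p_0$, the range $n>p^{14/13}$ in Theorem 3, and a non-asymptotic form of Theorem 4.

## Appendix

In Appendices B–F, $C$ denotes an absolute constant that may change from line to line, and $p$ is large enough that $h\le1/2$.

### A. Proof of Lemma 1

Write $Z=\sqrt n\,U_0W^{1/2}$ with $W=Z^\top Z/n$. The frame $U_0$ is uniformly distributed and independent of $W$. Draw an independent Haar orthogonal matrix $O$, and set $U=U_0O^\top$ and $G=OW^{1/2}$.

Then $U$ is independent of $(O,W)$, and $X=\sqrt n\,DUG\Sigma^{1/2}$. Equivariance gives the first claim with $T\propto\hat\Sigma(DU)$. The density of $G$ follows from the Wishart density.

Put $\tilde T=O^\top TO$. The matrices $G^\top TG=W^{1/2}\tilde TW^{1/2}$ and $\tilde T^{1/2}W\tilde T^{1/2}$ have the same eigenvalues. Given $T$, both have orthogonally invariant laws, so they are equal in law. This proves the second claim. ∎

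### B. Notation and basic identities

Condition on $T$. By rotational invariance of $G$, we may assume $T=\operatorname{diag}(T_1,\dots,T_p)$. Since $\mathcal G$ and $\hat g$ are scale invariant, we may take $\hat\Sigma=Y^\top Y$ with $Y=T^{1/2}G\Sigma^{1/2}$. Define
$$N=YY^\top=\sum_jl_j\mathbf v_j\mathbf v_j^\top,\qquad A=Y\Sigma^{-1}Y^\top,\qquad R=z(z-N)^{-1},\qquad B=-\operatorname{Im}R .$$
Let $y_j=\mathbf v_j^\top A\mathbf v_j=l_j\mathbf q_j^\top\Sigma^{-1}\mathbf q_j$ and $\Delta=\langle FB\rangle=\sum_jd_j\mathbf v_j\mathbf v_j^\top$. Then
$$\mathcal G=\hat g-\log\frac{\operatorname{tr}(A\Delta)}{\operatorname{tr}A}. \tag{9}$$
We also write
$$m_T=\tfrac1p\operatorname{tr}(TR),\quad \kappa=\tfrac1p\operatorname{tr}B,\quad \kappa_T=\tfrac1p\operatorname{tr}(TB),\quad \kappa_A=\tfrac1p\operatorname{tr}(AB),\quad \hat y_c=1-c+2c\operatorname{Re}m .$$

A prime on a function denotes $\partial/\partial s$. Directly from (3),
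$$|\rho_j|\le\frac1{\sin h},\qquad \rho_j'=\rho_j-\rho_j^2,\qquad |\rho_j'|=\frac{\kappa_j}{\sin h},\qquad \arg\rho_j\in(h-\pi,0). \tag{10}$$
Hence $B\succ0$, $\langle B\rangle=I$ and $h/C\le F\le4/h^2$. By Cauchy–Schwarz,
$$|B_{ab}|\le\sqrt{B_{aa}B_{bb}},\qquad |R'_{ab}|\le\sqrt{B_{aa}B_{bb}}/\sin h. \tag{11}$$

*A contour identity.* Let $f(w)$ be holomorphic near the strip $h\le\operatorname{Im}w\le\pi$ and real on its upper edge. Suppose $f$ tends uniformly to real limits $f_\pm$ as $\operatorname{Re}w\to\pm\infty$. Cauchy's theorem on long rectangles gives
$$\langle-\operatorname{Im}f(s+ih)\rangle=f_+-f_-. \tag{12}$$
We apply this to functions of $R$ at $z=e^w$. The matrix $R$ is real on the upper edge, and tends to $I$ and $0$ at the right and left ends.

*Integration by parts.* Let $\partial_K$ be the derivative along $Y\mapsto e^{tK}Y$ at $t=0$, and let $\partial_{ab}=\partial_{\mathbf e_a\mathbf e_b^\top}$. Then
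$$\partial_KA=KA+AK^\top,\qquad \partial_KR=RK(R-I)+(R-I)K^\top R,\qquad \partial_Km=-\tfrac2p\operatorname{tr}(KR'). \tag{13}$$
With respect to Haar measure on the invertible matrices, $Y$ has density proportional to
$$|\det Y|^n\exp\{-n\operatorname{tr}(T^{-1}A)/2\}. \tag{14}$$
Invariance of Haar measure therefore gives
$$\mathbb E[(A-T)_{ab}f]=\frac{T_a}n\,\mathbb E[\partial_{ab}f]. \tag{15}$$
We use (15) only for locally Lipschitz $f$ such that $f$ and $\partial_Kf$ are polynomially bounded in $A$. Every resulting integrand is bounded by such a polynomial times $\operatorname{tr}B$, which justifies exchanging $\mathbb E$ and $\langle\cdot\rangle$.

**Lemma 2.** *Let $\Psi(s;l_1,\dots,l_p)$ be real, bounded, symmetric in the $l_j$, and Lipschitz with constant $M_1$ in each $\log l_j$. Then*
$$\Big|\mathbb E\langle\Psi\kappa_A\rangle-\mathbb E\big\langle\Psi\{\hat y_c\kappa_T+c\operatorname{Im}(m_T\bar m)-\kappa_T'/n\}\big\rangle\Big|\le\frac{2M_1}n .$$

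*Proof.* Apply (15) to $f=\Psi R_{ab}$ and sum over $a,b$. By (13),
$$\mathbb E\big[\Psi\tfrac1p\operatorname{tr}(AR)\big]=\mathbb E\big[\Psi\{m_T(1-c+cm)-m_T'/n\}\big]+\frac1{np}\mathbb E\sum_{a,b}T_aR_{ab}\,\partial_{ab}\Psi .$$
Take minus the imaginary part and use $1-c+cm=\hat y_c-c\bar m$. The last sum becomes $\partial_{TB}\Psi$. Since $\partial_K\log l_j=2\mathbf v_j^\top K\mathbf v_j$, its modulus is at most $2M_1\sum_j\kappa_j\mathbf v_j^\top T\mathbf v_j=2M_1p\kappa_T$. Finally, $\langle\kappa_T\rangle=1$. ∎

### C. The sign of the mismatch

The term $\operatorname{Im}(m_T\bar m)$ in Lemma 2 vanishes for the Gaussian SCM, where $T=I$. In general it is not small.

**Lemma 3.** *If $p\ge p_0$, then $\mathbb E\langle F\operatorname{Im}(m_T\bar m)\rangle\le0$ for all $T$, $\Sigma$ and $n>p$.*

*Proof.* By antisymmetry,
$$\operatorname{Im}(m_T\bar m)=\frac1{p^2}\sum_{a,b:\,T_a>T_b}(T_a-T_b)\operatorname{Im}(R_{aa}\bar R_{bb}). \tag{16}$$

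*Step 1: an identity for one pair.* Fix a pair with $T_a>T_b$. Put $\theta=1-T_b/T_a$, $w=R_{ab}$ and $K=\mathbf e_a\mathbf e_b^\top-(1-\theta)\mathbf e_b\mathbf e_a^\top$. As $A$ is symmetric, (15) gives $\mathbb E[\partial_Kf]=0$. By (13),
$$\partial_Kw=\theta(R_{aa}R_{bb}+w^2)-R_{aa}+(1-\theta)R_{bb},\qquad \partial_KR_{bb}=2\theta wR_{bb}-2w .$$
Taking $f=F\operatorname{Im}(w\bar R_{bb})$, we obtain
$$\begin{aligned}\mathbb E[F\operatorname{Im}(R_{aa}\bar R_{bb})]={}&-\theta\,\mathbb E[F|R_{bb}|^2B_{aa}]+\theta\,\mathbb E\big[F\{\operatorname{Im}(w^2\bar R_{bb})+2|w|^2B_{bb}\}\big]\\&+\mathbb E[\operatorname{Im}(w\bar R_{bb})\,\partial_KF].\end{aligned} \tag{17}$$
The same identity holds with $F$ replaced by $1$.

*Step 2: the off-diagonal terms.* Define the symmetric array
$$\varepsilon_{ab}=h^{-1}\,\mathbb E\big\langle|R_{ab}|\sqrt{B_{aa}B_{bb}}\big\rangle .$$
Cauchy–Schwarz, first in $b$ and then in $s$, gives
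$$\sum_b\varepsilon_{ab}\le Ch^{-2}\,\mathbb E\big\langle\sqrt{B_{aa}\operatorname{tr}B}\big\rangle\le Ch^{-2}\sqrt p. \tag{18}$$
Since $w\to0$ as $s\to-\infty$, we have $\sup_s|w|^2\le2\int|w||w'|\,ds$. Together with (11) and $\langle B_{bb}\rangle=1$, this gives $\mathbb E\langle|w|^2B_{bb}\rangle\le C\varepsilon_{ab}$. Next,
$$|\operatorname{Im}(w^2\bar R_{bb})|\le|w|^2B_{bb}+2|w||B_{ab}||R_{bb}|,$$
so $\mathbb E\langle|\operatorname{Im}(w^2\bar R_{bb})|\rangle\le C\varepsilon_{ab}$ as well.

Finally, $|\partial_KF|\le C\theta h^{-4}|R'_{ab}|/p$. The last term of (17), integrated over $s$, is thus at most $C\theta p^{-1}h^{-5}\varepsilon_{ab}\le C\theta\varepsilon_{ab}$.

*Step 3: the negative term.* Identity (17) with $1$ in place of $F$ gives $\mathbb E\langle\operatorname{Im}(R_{aa}\bar R_{bb})\rangle\le C\varepsilon_{ab}$. By (12), $\langle-\operatorname{Im}(R_{aa}R_{bb})\rangle=1$. Moreover,
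$$2B_{aa}\operatorname{Re}R_{bb}=-\operatorname{Im}(R_{aa}R_{bb})-\operatorname{Im}(R_{aa}\bar R_{bb}),\qquad |R_{bb}|^2\ge\operatorname{Re}R_{bb}-\tfrac14 .$$
Hence $\mathbb E\langle|R_{bb}|^2B_{aa}\rangle\ge\frac14-C\varepsilon_{ab}$. Using $h/C\le F\le4/h^2$ in (17), we get
$$\mathbb E\langle F\operatorname{Im}(R_{aa}\bar R_{bb})\rangle\le\theta\,(-h/C+Ch^{-2}\varepsilon_{ab}).$$

*Step 4: summation.* Let $\xi_a=\sqrt{T_a}-p^{-1}\sum_b\sqrt{T_b}$. The weight $(T_a-T_b)\theta$ lies between $(\xi_a-\xi_b)^2$ and $4(\xi_a-\xi_b)^2$. Also, using (18),
$$\sum_{a<b}(\xi_a-\xi_b)^2=p\|\xi\|^2,\qquad \sum_{a<b}(\xi_a-\xi_b)^2\varepsilon_{ab}\le Ch^{-2}\sqrt p\,\|\xi\|^2 .$$
By (16),
$$\mathbb E\langle F\operatorname{Im}(m_T\bar m)\rangle\le p^{-2}\|\xi\|^2\big(-ph/C+Ch^{-4}\sqrt p\big).$$
This is nonpositive for large $p$, because $h^5\sqrt p=p^{1/12}$. ∎

### D. Proof of Theorem 1

*Proof of (5).* Apply Lemma 2 with $\Psi=F$, for which $M_1\le C/(nh^6)$. We bound the three terms.

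- Since $\hat y_c\le(c/c_h)\hat y$ and $F\hat y\le1$, we have $\langle F\hat y_c\kappa_T\rangle\le c/c_h\le1+Chc^2$.
- The second term has nonpositive expectation, by Lemma 3.
- We have $\langle\kappa_T'\rangle=0$, $|\kappa_T'|\le C\kappa_T/h$ and $|F-1|\le F|\hat y-1|\le Cc/h^3$. Therefore $|\langle F\kappa_T'\rangle|/n\le Cc^2/(ph^4)$.

As $\mathbb E\operatorname{tr}A=p$, it follows that
$$\mathbb E\operatorname{tr}(A\Delta)\le(1+Chc^2)\,\mathbb E\operatorname{tr}A. \tag{19}$$
By homogeneity, (19) holds for every diagonal $T\succ0$, whatever its trace.

Multiplying the density (14) by $e^{-\lambda\operatorname{tr}A}$ replaces $T^{-1}$ by $T^{-1}+(2\lambda/n)I$. The matrices $A$ and $\Delta$ are fixed functions of $Y$. Thus (19) remains true with the factor $e^{-\lambda\operatorname{tr}A}$ inside both expectations. Integrating over $\lambda>0$ gives
$$\mathbb E\frac{\operatorname{tr}(A\Delta)}{\operatorname{tr}A}\le1+Chc^2 .$$
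Now (5) follows from (9) and $\log t\le t-1$, after averaging over $T$.

*Proof of (6).* By Jensen's inequality, $\hat g\ge\langle\kappa\log F\rangle$. We claim that
$$\kappa\log F\ge-\int_0^\kappa\log|\hat y-2ic_ht|\,dt. \tag{20}$$
This is immediate if $\hat y\ge h^2/4$. Otherwise $2c_h\operatorname{Re}m\le-3h/4$. Since $\arg m\in(h-\pi,0)$, we then have
$$2c_h\kappa\ge3h^2/4. \tag{21}$$
The mean of $\log(2c_ht)$ over $(0,\kappa)$ is $\log(2c_h\kappa/e)\ge\log(h^2/4)$. This proves (20).

Let $\Lambda(w)=-\int_0^w\log(1-c_h+2c_ht)\,dt$, with the principal logarithm. Integrate along the lower side of the real axis to $\operatorname{Re}m$, and then vertically to $m$. With $\hat y_-=\max(-\hat y,0)$, this gives
$$-\operatorname{Im}\Lambda(m)=\frac{\pi\hat y_-}{2c_h}-\int_0^\kappa\log|\hat y-2ic_ht|\,dt .$$
In the strip, $m$ avoids the branch cut, so (12) gives $\langle-\operatorname{Im}\Lambda(m)\rangle=g(c_h)$. Put $\eta=\max(-\hat y_c,0)\ge\hat y_-$. From (20) and (21),
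$$\hat g\ge g(c_h)-Ch^{-2}\langle\eta\kappa\rangle .$$

The last bracket depends only on the eigenvalues up to scale. By Lemma 1, it suffices to bound its mean for $T=I$ and arbitrary $\Sigma$. Lemma 2 with $\Psi=\eta$ gives
$$0\le\mathbb E\langle\eta\kappa_A\rangle\le-\mathbb E\langle\eta^2\kappa\rangle+\frac C{nh}\mathbb E\langle\eta\kappa\rangle+\frac C{n^2h^2}.$$
Since $(\mathbb E\langle\eta\kappa\rangle)^2\le\mathbb E\langle\eta^2\kappa\rangle$, we obtain $\mathbb E\langle\eta\kappa\rangle\le C/(nh)$. By (10), $\eta$ vanishes identically unless $c\ge h/C$. Hence $\mathbb E[\hat g]\ge g(c_h)-Cc^2/(ph^4)$.

Finally, $c_h=c$ unless $c>1-h$. In that case the series for $g$ gives $g(c)-g(c_h)\le Ch\log(1/h)$. This proves (6). ∎

### E. Proof of Theorem 2

Here $T=I$, and for $p\ge p_0(\epsilon)$ we have $c_h=c$ and $\hat y=\hat y_c$. We first prove
$$\mathbb E\Big\langle\frac1p\sum_j\kappa_j^2(y_j-\hat y)^2\Big\rangle\le C. \tag{22}$$

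Put $A^\circ=A-\hat yI$ and $M=BA^\circ B$. The sum in (22) is the diagonal part of
$$\operatorname{tr}(A^\circ M)=\sum_{j,k}\kappa_j\kappa_k(\mathbf v_j^\top A^\circ\mathbf v_k)^2,$$
so it suffices to bound this trace. By (15), $\mathbb E\operatorname{tr}\{(A-I)M\}=n^{-1}\mathbb E\sum_{a,b}\partial_{ab}M_{ab}$.

This divergence can be computed in any orthonormal basis, and we use the eigenbasis of $N$. There $\partial_{jk}B=\Gamma_{jk}(\mathbf e_j\mathbf e_k^\top+\mathbf e_k\mathbf e_j^\top)$, with $\Gamma_{jk}=-\operatorname{Im}\{\rho_j(\rho_k-1)\}$. The divergence equals
$$\sum_{j,k}(\Gamma_{jk}+\Gamma_{kj})\kappa_j(y_j-\hat y)+p^2\kappa\kappa_A+\sum_j\Big\{2\Gamma_{jj}\kappa_j(y_j-\hat y)+\kappa_j^2y_j+\frac4n\kappa_j^2\operatorname{Re}\rho_j'\Big\}.$$
The last sum has modulus at most $Ch^{-3}\sum_j\kappa_j(1+y_j)$. For the first sum, use
$$\Gamma_{jk}+\Gamma_{kj}=\kappa_j(2\operatorname{Re}\rho_k-1)+\kappa_k(2\operatorname{Re}\rho_j-1),\qquad \kappa_j(2\operatorname{Re}\rho_j-1)=-\kappa_j'. \tag{23}$$
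After division by $n$, the first sum becomes $(\hat y-1)\operatorname{tr}M+pc\kappa(\hat y\kappa'-\kappa_A')$. The term $(\hat y-1)\operatorname{tr}M$ cancels when $A-I$ is replaced by $A^\circ$. Integrating by parts in $s$, we find
$$\begin{aligned}\tfrac1p\mathbb E\langle\operatorname{tr}(A^\circ M)\rangle&=c\,\mathbb E\langle(\kappa+\kappa')\kappa_A+\hat y\kappa\kappa'\rangle+O(n^{-1}h^{-3})\\&=c\,\mathbb E\langle(\hat y-\hat y')\kappa^2\rangle+O(n^{-1}h^{-3}).\end{aligned}$$
The second line uses Lemma 2 with $\Psi=\kappa+\kappa'$, followed by another integration by parts.

As a function of $(s,h)$, $\kappa$ is positive and harmonic for $0<h<\pi$, and it vanishes at $h=\pi$. Thus $\int\kappa^3ds$ is convex in $h$, nonnegative and zero at $\pi$, so it is non-increasing. The Cauchy–Riemann equations give $\hat y'=-2c\,\partial_h\kappa$. Hence $\langle\hat y'\kappa^2\rangle\ge0$.

Next, (12) applied to $(1-c+2cm)^3$ gives $\langle6c\hat y^2\kappa-8c^3\kappa^3\rangle>0$. By Cauchy–Schwarz, $c\langle\hat y\kappa^2\rangle\le\langle\hat y^2\kappa\rangle$. Set $Q=\mathbb E\langle\hat y^2\kappa\rangle$. Lemma 2 with $\Psi=\hat y$ yields
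$$Q\le\mathbb E\langle\hat y\kappa_A\rangle+C\le\big(Q\,\mathbb E\operatorname{tr}(A^2)/p\big)^{1/2}+C\le\sqrt{2Q}+C .$$
So $Q\le C$, which proves (22).

By the inequality of arithmetic and geometric means, the oracle uses the multipliers $1/y_j$. Thus $\mathcal G^*=\log(\operatorname{tr}A/p)-p^{-1}\sum_j\log y_j$. The first term has nonpositive mean, so
$$\mathbb E[\mathcal G^*-\hat g]\le\frac1p\sum_j\mathbb E\Big\langle\kappa_j\log\frac1{Fy_j}\Big\rangle .$$
The inverse Wishart moments give $p^{-1}\sum_j\mathbb E y_j^{-2}\le\mathbb E\operatorname{tr}(A^{-2})/p\le C_\epsilon$. Split each integral into two ranges.

- On $|s-\log l_j|\le h^{2/3}$, the logarithm is at most $(|\hat y-y_j|+h^2)/y_j$. By Cauchy–Schwarz and (22), this range contributes at most $C_\epsilon h^{1/3}$.
- On the complement, $\kappa_j$ has mass at most $Ch^{1/3}$, and the logarithm is at most $\log(C/h)+1/y_j$.

The total is at most $C_\epsilon h^{1/3}\log(1/h)$, as claimed. ∎

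### F. Proof of Theorem 3

*Comparison with a compound Gaussian sample.* The vectors $\tilde{\mathbf x}_i=r_i\Sigma^{1/2}\mathbf z_i/\sqrt p$ follow (2). Let $\tilde\Sigma$ be their M-estimator, which is affine equivariant by uniqueness. Put $\delta=\max_i|\log(\|\mathbf z_i\|^2/p)|$. Chi-squared tail bounds give $\mathbb E\delta\le C\sqrt{\log p/p}$ for $n\le p^2$.

Let $\mathcal T$ be the map defined by the right side of (1) for the sample $\mathbf x_i$. It preserves the Loewner order, because $u$ is non-increasing. Because $tu(t)$ is non-decreasing,
$$\mathcal T(e^{-\delta}\tilde\Sigma)\succeq e^{-\delta}\tilde\Sigma,\qquad \mathcal T(e^{\delta}\tilde\Sigma)\preceq e^{\delta}\tilde\Sigma .$$
The iterates started at $e^{-\delta}\tilde\Sigma$ therefore increase to a fixed point below $e^\delta\tilde\Sigma$. By uniqueness,
$$e^{-\delta}\tilde\Sigma\preceq\hat\Sigma\preceq e^\delta\tilde\Sigma .$$
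If $\tilde\Sigma=Y^\top Y$, then $\hat\Sigma=Y^\top e^{2K}Y$ for a symmetric $K$ with $\|K\|\le\delta/2$.

*Stability of the gains.* We bound the derivatives along $e^{tK}Y$, $0\le t\le1$. By (10) and (13), each of $|\partial_K\log F|$, $|\partial_K\log\kappa_j|$ and $|\partial_K\log\operatorname{tr}A|$ is at most $Ch^{-4}\|K\|$. The same bound follows for $|\partial_K\hat g|$. Next,
$$\partial_K\operatorname{tr}(A\Delta)=2\operatorname{tr}(A\Delta K)+\operatorname{tr}(A\langle B\,\partial_KF\rangle)+\operatorname{tr}(A\langle F\,\partial_KB\rangle).$$
Since $(h/C)I\preceq\Delta\preceq4h^{-2}I$, the first two terms have modulus at most $Ch^{-4}\|K\|\operatorname{tr}(A\Delta)$.

By (23), in the ordered eigenbasis of $N$ the matrix $\langle F\partial_KB\rangle$ has entries $(\Theta_{jk}+\Theta_{kj})K_{jk}$, where $\Theta_{jk}=\langle F\kappa_j(2\operatorname{Re}\rho_k-1)\rangle$. By (10), each row of $\Theta$ has supremum norm and total variation at most $Ch^{-3}$.

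Pad each row to dyadic length by repeating its last entry, and expand it in Haar functions with values $0,\pm1$. At each scale, the absolute coefficients sum to at most $Ch^{-3}$. This writes $\Theta_{jk}=\mathbf a_j^\top\mathbf b_k$ with $\|\mathbf a_j\|\le Ch^{-3}\sqrt{\log p}$ and $\|\mathbf b_k\|\le C\sqrt{\log p}$. Entrywise multiplication by such a matrix increases the spectral norm by a factor of at most $\max_j\|\mathbf a_j\|\max_k\|\mathbf b_k\|$. Hence $\|\langle F\partial_KB\rangle\|\le Ch^{-3}\|K\|\log p$.

By (9), $|\partial_K\mathcal G|\le Ch^{-4}\|K\|\log p$. The expectations of $\mathcal G$ and $\hat g$ for the two samples thus differ by at most
$$Ch^{-4}\log p\;\mathbb E\delta\le Cp^{-1/6}\log^2p .$$
Now apply Theorem 1 to $\tilde\Sigma$. If $n\le p^{14/13}$, then $g(c)\ge p^{-2/13}/6$, which dominates the additional error. ∎

### G. Proof of Theorem 4

In this proof $c$ denotes $c_\infty$, and constants may depend on $c$ and $K_0$.

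*Reduction.* For fixed $h$, (10) gives $|1-c+cm|\ge(1-c)\sin h$. On compact subsets of $(0,\infty)$, the shrinkage function in (8) is therefore Lipschitz in its argument and in the vector of eigenvalues (with the maximum norm), uniformly in $p$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. The comparison in Appendix F thus reduces model (7) to model (2).

With probability tending to one, $\operatorname{cond}(W)$ is bounded, and then $\operatorname{cond}(\hat\Sigma)\le K_0$ bounds $\operatorname{cond}(T)$. By conditioning, it suffices to treat deterministic sequences $T$ with bounded condition number. Passing to subsequences, we may assume that the spectral distributions of $V$ and $T$ converge.

The matrices $V$, $\tilde T$ and $W$ are then asymptotically free [21]. Let $\sigma,\vartheta,w$ be their limits in a tracial von Neumann algebra with trace $\tau$. They are positive and invertible, and each has trace one. By Lemma 1, the pair $(V,\hat V)$ has the limiting joint moments of $(\sigma,S)$, where
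$$\sigma_1=\sigma^{1/2}\vartheta\sigma^{1/2},\qquad S=\sigma_1^{1/2}w\sigma_1^{1/2}.$$

*Subordination.* We use Biane's theorem [22, Thm. 3.6]. Let $a$ and $b$ be positive and invertible, with $a$ in a subalgebra $\mathcal A$ that is free from $b$. Then there is a holomorphic self-map $\omega$ of the upper half-plane with
$$\tau\big[z(z-a^{1/2}ba^{1/2})^{-1}\mid\mathcal A\big]=\omega(z)(\omega(z)-a)^{-1}.$$
If $\tau(b)=1$, expansion at infinity gives $\omega(z)/z\to1$. The Nevanlinna representation then gives $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$.

Apply this first to $(\sigma_1,w)$ and then to $(\sigma,\vartheta)$. With $m(z)=\tau[z(z-S)^{-1}]$, we obtain maps $\omega_1,\omega_2$ such that $\operatorname{Im}\omega_2\ge\operatorname{Im}\omega_1$ and
$$\tau[\sigma_1z(z-S)^{-1}]=\omega_1(m-1),\qquad \tau[\sigma z(z-S)^{-1}]=\omega_2(m-1).$$
The Marčenko–Pastur equation identifies $\omega_1=zv$, where $v=1/(1-c+cm)$. Equivalently,
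$$z=\omega_1+c+\int\frac{d\nu(t)}{\omega_1-t},\qquad d\nu=ct^2\,dH,$$
where $H$ is the spectral law of $\sigma_1$.

*Regularity.* Taking imaginary parts gives $\int|\omega_1-t|^{-2}d\nu\le1$, and hence $|z-\omega_1|\le C$. For two points $z,\tilde z$ in a bounded set, with images $\omega_1,\tilde\omega_1$, we get the standard estimate
$$\operatorname{Re}\frac{z-\tilde z}{\omega_1-\tilde\omega_1}\ge\frac12\int\Big|\frac1{\omega_1-t}-\frac1{\overline{\tilde\omega_1}-t}\Big|^2d\nu\ge\frac{|\omega_1-\tilde\omega_1|^2}C .$$
So $\omega_1$ is Hölder continuous of order $1/3$ up to the real axis.

The equation for $\omega_1$ shows that it vanishes only at $z=0$. Near $0$, $v$ is analytic with $v(0)=1/(1-c)$, and at infinity $v=1+O(1/z)$. Thus $v$, $1/v$ and $m$ are bounded, and $S$ has a bounded spectral density. Moreover, the shrinkage function in (8) converges uniformly on compact subsets of $(0,\infty)$ to $l|v(le^{ih})|^2$. On the spectrum this is within $Ch^{1/3}$ of
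$$\phi(l)=l|v(l)|^2 .$$

We have $\tau[\sigma_1(z-S)^{-1}]=(1-v)/c$, whose imaginary part is $|v|^2\operatorname{Im}m$. Stieltjes inversion gives the Ledoit–Péché relation $\tau[\sigma_1f(S)]=\tau[\phi(S)f(S)]$ for continuous $f$.

*The sign.* Since $\tau(\sigma_1-\sigma)=0$,
$$J(z):=\tau[(\sigma_1-\sigma)S(z-S)^{-1}]=(\omega_1-\omega_2)(m-1).$$
This is the Cauchy transform of a bounded, compactly supported density, so it lies in the Hardy space $H^2$. The function $1-v$ also lies in $H^2$. Hence $\int_{\mathbb R}(1-v)J\,dl=0$. Because $v(m-1)=(1-v)/c$, almost everywhere on the real axis
$$(1-|v|^2)J=(1-v)J+\frac{|1-v|^2}c(\omega_1-\omega_2).$$
Using the Ledoit–Péché relation and Stieltjes inversion, we conclude that
$$\begin{aligned}\tau[(S-\phi(S))(\phi(S)-\sigma)]&=\tau[(S-\phi(S))(\sigma_1-\sigma)]=-\frac1\pi\int(1-|v|^2)\operatorname{Im}J\,dl\\&=\frac1{\pi c}\int|1-v|^2\operatorname{Im}(\omega_2-\omega_1)\,dl\ \ge\ 0.\end{aligned} \tag{24}$$
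Expanding the square $\|(\hat V-\hat V_{\rm LP})+(\hat V_{\rm LP}-V)\|_{\rm F}^2$ now gives the first inequality of the theorem.

For the second, freeness gives
$$\tau[(S-1)(S-\phi(S))]=\tau(S^2)-\tau(S\sigma_1)=c .$$
By Cauchy–Schwarz, $\tau[(S-\phi(S))^2]\ge c^2/\tau[(S-1)^2]$. The denominator is the limit of $\hat\gamma-1$. ∎
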